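\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar F}
\newcommand{\m}{\mathrm{m}}
\newcommand{\C}{\mathcal C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{application}[theorem]{Application}

\title{On the Mean Residual Life of $p$-Singular Distributions:\\ A Short Proof of the Fixed Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{LM21} on the \emph{mean residual life} (MRL) function of the Cantor distribution and of the $p$-singular Cantor-type distributions, $p>0$. It states that the MRL function is continuous, is locally decreasing at a point of $(0,1)$ exactly when that point is not in the Cantor set, and has a single, explicit fixed point. We give a short, self-contained proof for all $p>0$ at once. The main difficulty is to exclude fixed points in $(0,1/3)$. The original argument crosses this interval in steps, which are computed for $p=1$ and outlined for other $p$. We replace them by one inequality for the survival function, $\F(x)<\F(2x)+\F(3x)$ for $0<x<1/3$, which can be read off from the equations that define the distribution.

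\medskip\noindent
\emph{Keywords:} Cantor distribution, $p$-singular distributions, mean residual life, fixed points, self-similarity.
\end{abstract}

\section{Introduction}

A model of pricing under uncertainty is most useful when it singles out one price. If demand is linear with a random, continuously distributed intercept, an optimal price solves $\m(x)=x$, where $\m$ is the \emph{mean residual life} (MRL) function of the intercept. Uniqueness of the solution is usually obtained by assuming that $\m(x)/x$ is strictly decreasing \citep{LM18,LMK17}.

\citet{LM21} asked whether uniqueness can persist without this assumption. They considered the Cantor distribution and the $p$-singular family of \citet{Man83} and \citet{Ch91}, which contains it as the case $p=1$. Their theorem says that $\m(x)/x$ fails to be decreasing around every point of the Cantor set in $(0,1)$, and that $\m$ nevertheless has exactly one fixed point.

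Their proof is the only one that we know of. It takes the statement on local monotonicity from Theorem~3.7 of \citet{Do06}, and the limit of $\m$ at $1$ from \citet{Ha81}. For uniqueness, it uses a lemma that carries the sign of $\m(x)-x$ from a point at which $\m$ has been evaluated to an adjacent interval. When $p=1$, the values $\m(0)=1/2$ and $\m(20/81)=29/66$ are used to cover $[0,1/3]$. For general $p$, the lemma is to be applied repeatedly. The points are not specified and the process is not shown to reach $1/3$, and the authors note that the computation gets harder as $p\to0$.

In this paper, we prove the whole theorem directly from the defining equations. The argument is simpler in two respects.
\begin{itemize}[leftmargin=0.5cm]
\item No value of $\m$ in $(0,1/3)$ is computed, and nothing is iterated there. For all $p>0$ and $0<x<1/3$, the survival function satisfies $\F(x)<\F(2x)+\F(3x)$. Two rectangles of width $x$ under the graph of $\F$ then give $\m(x)>x$. This takes one line, \eqref{eq:key}, and it also supplies the step that was only outlined for $p\neq1$.
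\item The two external results are not needed. We obtain the required case of the theorem of \citet{Do06} in a few lines, from the classical observation that a Lipschitz function cannot have all of its growth on a set of length zero.
\end{itemize}
The computation of the mean by splitting $[0,1]$ into thirds, and the location of the fixed point on the middle third, follow \citet{LM21} in shortened form. The only auxiliary statement, Lemma~\ref{lem:basic}, records the standard facts that the distributions are continuous and supported on the Cantor set. We include its proof for completeness.

\section{The Cantor distribution and its mean residual life}
\label{sec:cantor}

Put $C_0=[0,1]$ and $C_{n+1}=\frac13C_n\cup\left(\frac23+\frac13C_n\right)$, so that $C_n$ consists of $2^n$ closed intervals of length $3^{-n}$. The Cantor set is $\C=\bigcap_nC_n$. The \emph{gaps} of $C_n$ are the components of $[0,1]\setminus C_n$.

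Let $X$ take values in $[0,1]$, with distribution function $F$ and with survival function $\F=1-F$ positive on $[0,1)$. The MRL function of $X$ is given by $\m(1)=0$ and
\begin{equation}\label{eq:mrl}
\m(x)=\ex(X-x\mid X>x)=\frac1{\F(x)}\int_x^1\F(u)\,du,\qquad 0\le x<1.
\end{equation}
The \emph{generalized} MRL function is $\ell(x)=\m(x)/x$ for $0<x\le1$. It tends to $+\infty$ at $0$, so we set $\ell(0)=+\infty$ and understand continuity of $\ell$ at $0$ in this extended sense.

A function is \emph{locally decreasing} at $x$ if it is decreasing on some neighborhood of $x$. The results below hold whether ``decreasing'' is read strictly or weakly. The first concerns the Cantor distribution, whose distribution function is the Cantor function.

\begin{theorem}[\citealp{LM21}, Theorem 2.1]\label{thm:cantor}
For the Cantor distribution:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\m$ is continuous on $[0,1]$, and $\m(x)=\frac1{F(1-x)}\int_0^{1-x}F(u)\,du$, where the right side is read as a limit at $x=1$;
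\item each of $\m$ and $\ell$ is locally decreasing at $x\in(0,1)$ if and only if $x\notin\C$;
\item the only fixed point of $\m$ in $[0,1]$ is $5/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula in (i) results from inserting the symmetry $\F(u)=F(1-u)$ of the Cantor function in \eqref{eq:mrl}. Everything else is the case $p=1$ of Theorem~\ref{thm:main}, which we prove directly.
\end{proof}

\section{Extension: one proof for the whole parametric family}
\label{sec:main}

For $p>0$, the \emph{$p$-singular Cantor-type} random variable $X_p$ has as its distribution function the unique non-decreasing $F_p:[0,1]\to\mathbb R$ with
\begin{equation}\label{eq:def}
F_p(x/3)=\frac{F_p(x)}{p+1}\quad(0\le x\le1),\qquad
F_p(1-x)=1-pF_p(x)\quad(0\le x\le\tfrac13),
\end{equation}
see \citet{Ch91}. The function $F_1$ is the Cantor function. We write $\m_p$ and $\ell_p$ for the MRL and generalized MRL functions of $X_p$.

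\begin{theorem}[\citealp{LM21}, Theorem 3.1]\label{thm:main}
For every $p>0$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\ex X_p=\frac{3p}{2(2p+1)}$;
\item $\m_p$ and $\ell_p$ are continuous on $[0,1]$, with $\ell_p(0)=+\infty$, and each of them is locally decreasing at $x\in(0,1)$ if and only if $x\notin\C$;
\item the only fixed point of $\m_p$ in $[0,1]$ is
\[
x_p^*=\frac16+\frac{5p+4}{12(2p+1)}=\frac38+\frac1{8(2p+1)},
\]
and $\m_p(x)-x$ is positive on $[0,x_p^*)$ and negative on $(x_p^*,1]$.
\end{enumerate}
Consequently, $x_p^*$ decreases strictly with $p$, and its range is $(3/8,1/2)$.
\end{theorem}

\begin{proof}
We drop the index $p$ and put $a=\frac1{p+1}$, $b=1-a=pa$ and $\mu=\ex X=\int_0^1\F(u)\,du$. Taking $x=0$ in \eqref{eq:def} gives $F(0)=0$ and $F(1)=1$. In terms of $\F$, we have
\begin{equation}\label{eq:self}
\F(x)=\begin{cases}
b+a\F(3x), & 0\le x\le 1/3,\\
b, & 1/3\le x\le 2/3,\\
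b-b\F(3-3x), & 2/3\le x\le 1.
\end{cases}
\end{equation}
The outer lines restate \eqref{eq:def}. They give $\F(1/3)=\F(2/3)=b$, and the middle line follows by monotonicity. By Lemma~\ref{lem:basic}, $\F$ is continuous on $[0,1]$ and positive on $[0,1)$. Since it is also non-increasing, \eqref{eq:mrl} yields
\begin{equation}\label{eq:bound}
0<\m(x)\le1-x,\qquad 0\le x<1.
\end{equation}

\emph{Statement (i).} Integrating \eqref{eq:self} gives $3\mu=(b+a\mu)+b+(b-b\mu)$. Hence $\mu=\frac{3b}{3-a+b}=\frac{3p}{2(2p+1)}$.

\medskip
\emph{Statement (ii).} The function $\m$ is continuous on $[0,1)$ by \eqref{eq:mrl}, and at $1$ by \eqref{eq:bound}. As $\m(0)>0$, the continuity of $\ell$ follows.

Let $x\in(0,1)$. If $x\notin\C$, then $x$ lies in a gap of some $C_n$. There $\F$ is constant by Lemma~\ref{lem:basic}(i), so $\m'=-1$. Thus $\m$, and with it $\ell$, is strictly decreasing near $x$.

Conversely, let $\m$ or $\ell$ be non-increasing on $J=[\alpha,\beta]$, where $0<\alpha<x<\beta<1$. Since $\m>0$, in either case $\ell$ is non-increasing on $J$. Write $\F=\phi/\ell$, where $\phi(t)=\frac1t\int_t^1\F(u)\,du$ is positive and continuously differentiable on $J$. For $s<t$ in $J$,
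\[
F(t)-F(s)=\frac{\phi(s)}{\ell(s)}-\frac{\phi(t)}{\ell(t)}\le\frac{\phi(s)-\phi(t)}{\ell(s)}\le K(t-s),
\qquad K=\frac{\max_J|\phi'|}{\ell(\beta)}.
\]
Now $F$ is constant on each gap of $C_n$, and $C_n$ has total length $(2/3)^n$. So $F(\beta)-F(\alpha)\le K(2/3)^n$ for all $n$. Hence $F$ is constant on $J$, and $x\notin\C$ by Lemma~\ref{lem:basic}(ii).

\medskip
\emph{Statement (iii).} Let $0<x<1/3$. Then $\F(2x)\ge\F(2/3)=b$ and $\F(3x)>a\F(3x)$. On each of $[x,2x]$ and $[2x,3x]$, bound $\F$ below by its value at the right endpoint. With the first line of \eqref{eq:self}, this gives
\begin{equation}\label{eq:key}
\int_x^1\F(u)\,du\;\ge\;x\bigl(\F(2x)+\F(3x)\bigr)\;>\;x\bigl(b+a\F(3x)\bigr)\;=\;x\F(x),
\end{equation}
that is, $\m(x)>x$. By \eqref{eq:bound}, we also have $\m(0)>0$, and $\m(x)<x$ for $x>2/3$. Finally, for $1/3\le x\le2/3$, the last two lines of \eqref{eq:self} give
\[
\m(x)=\frac1b\left(b(1-x)-\frac{b\mu}3\right)=1-x-\frac\mu3 .
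\]
On this interval, therefore, $\m(x)-x=2(x^*-x)$, where $x^*=\frac12-\frac\mu6=\frac38+\frac1{8(2p+1)}$. This expression decreases strictly in $p$ and has range $(3/8,1/2)\subset(1/3,2/3)$, which proves (iii) and the last assertion.
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} has a probabilistic reading. The sign of $\m(x)-x$ is that of $\ex\left[(X-2x)\mathbf 1_{\{X>x\}}\right]$. Outcomes in $(x,2x]$ contribute at least $-x$, outcomes above $3x$ contribute at least $x$, and the remaining contributions are non-negative. For $0<x<1/3$, the first event is less likely than the second, because
\[
\mathbb P(x<X\le2x)\le\F(x)-b=a\,\mathbb P(X>3x).
\]
The third line of \eqref{eq:self}, which describes how the mass is arranged in $[2/3,1]$, does not enter this comparison.
\end{remark}

\section{An application: the shape of the seller's revenue}

The sign pattern in Theorem~\ref{thm:main}(iii) gives the pricing conclusion of \citet[Application~4.1]{LM21} for every $p>0$.

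\begin{application}
Suppose that a seller who posts the price $x\in[0,1]$ sells $\max\{X_p-x,0\}$ units. The expected revenue is then $\Pi(x)=x\int_x^1\F_p(u)\,du$. Differentiating as in \citet{LMK17}, we get
\[
\Pi'(x)=\F_p(x)\bigl(\m_p(x)-x\bigr),\qquad 0<x<1.
\]
Hence $\Pi$ is strictly increasing on $[0,x_p^*]$ and strictly decreasing on $[x_p^*,1]$. The only optimal price is $x_p^*$, and it falls as $p$ grows.
\end{application}

\section{Conclusions}

We have derived the theorem of \citet{LM21}, for all $p>0$, from the self-similarity relation \eqref{eq:self}. The first line of that relation, together with the flat middle third, rules out fixed points in $(0,1/3)$ by a two-rectangle estimate. The other two lines locate the fixed point. The estimate is the same for every $p$, so small values of $p$ are no harder than the Cantor distribution itself.

\appendix
\section{Appendix}

\subsection{Standard facts used in Section \ref{sec:main}}

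The following properties are familiar from the theory of self-similar measures, cf.\ \citet{Hu81}, and are taken as known in \citet{LM21}.

\begin{lemma}\label{lem:basic}
Let $p>0$ and $F=F_p$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $F$ is continuous on $[0,1]$ and constant on each gap of each $C_n$.
\item $F$ is not constant on any neighborhood in $[0,1]$ of a point of $\C$. In particular, $F(x)<1$ for $x<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\frac1{p+1}$, $b=1-a$ and $q=\max\{a,b\}<1$. By \eqref{eq:def}, we have $F(0)=0$ and $F(1)=1$, and the maps $x\mapsto x/3$ and $x\mapsto1-x/3$ multiply the increment of $F$ over a closed interval by $a$ and $b$, respectively. Since $C_n$ is symmetric about $1/2$, these two maps produce the intervals of $C_{n+1}$ from those of $C_n$. By induction, the increments of $F$ over the $2^n$ intervals of $C_n$ lie in $(0,q^n]$ and add up to $1$.

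The increment over the closure of each gap is therefore $0$. It follows that no one-sided jump of $F$ exceeds $q^n$, for any $n$, which proves (i). Every neighborhood of a point of $\C$ contains an interval of some $C_n$, over which the increment is positive. Since $1\in\C$, this proves (ii).
\end{proof}

\end{document}
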